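# A Short Proof of the Generalization Bound for Outlier-Efficient Hopfield Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the norm-based generalization bound for the outlier-efficient Hopfield layer ($\mathtt{OutEffHop}$) of Hu et al. (2024). The known proof rests on a covering theorem for $(2,1)$-bounded matrices, which combines an online mistake bound with Maurey sparsification. We replace that theorem by one inequality: if a matrix is large on some memory pattern, then subtracting a multiple of that pattern from one column lowers its $(2,1)$-norm. The only result we quote is the textbook Rademacher generalization inequality. Our bound has explicit constants, is logarithmic in the pattern dimension and the memory size, and does not depend on the number of queries. It also saves a factor $\sqrt{\log N}$ over the known proof, where $N$ is the sample size.

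## 1 Introduction

We simplify the proof of the generalization bound for $\mathtt{OutEffHop}$, an attention layer whose softmax has an extra $1$ in its denominator (Miller, 2023). Hu et al. (2024, Theorem 3.4) show that, under norm constraints, this layer generalizes at rate $\tilde{\mathcal O}(N^{-1/2})$. The pattern dimension $d$ and the memory size $M$ enter only through logarithms, and the number of queries $T$ does not enter. This theorem occupies most of their proof appendix, and we take it as their main one. Appendix B.2 discusses the other three.

The difficulty is that a query may attend to any memory pattern. A weight matrix must therefore be approximated on all $NM$ observed patterns at once, at a cost logarithmic in $dNM$. Hu et al. import this step from Edelman et al. (2022, Lemma 4.6). That lemma first builds a net for the vector of column norms. For each net point, it then covers every column at its own accuracy, using a theorem of Zhang (2002).

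To avoid this construction, we use the $(2,1)$-norm itself as a potential. We approximate the weights in that norm by sums of $k$ one-column matrices. Whenever the approximation is poor on the data, one more term lowers the potential. The potential is nonnegative, so the squared errors have a bounded sum.

**Contributions.**

- We prove a one-step decrement inequality (Lemma 2.2) by expanding a square. It replaces the matrix covering theorem and both of its ingredients.
- We treat keys and values as one matrix (Lemma 2.1). This removes the product of covers and the Lagrange optimization.
- We obtain the full theorem, for matrix-valued outputs and with a smaller logarithmic factor (Theorem 3.1). We also make explicit a dependence on the pattern norm that the original statement omits, and we show that it is necessary.

Appendix A covers related work. Appendix C contains the complete proof.

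## 2 Sparse Approximation of the Hopfield Layer

Section 2.1 fixes the setting. Section 2.2 merges the two weight matrices, and Section 2.3 states the decrement inequality.

### 2.1 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The norms $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$ are the sum and the maximum of the Euclidean norms of the columns. The vector $\sigma$ is uniform on $\{\pm1\}^N$.

**The Layer.** Let $Y\in\mathbb R^{M\times a}$ have the memory patterns $y_t$ as rows, and let $Q\in\mathbb R^{T\times d}$ have the queries $q_\tau$ as rows. For $\beta>0$ and $W_K,W_V\in\mathbb R^{a\times d}$, the layer is

$$f_{\rm hop}(Y,Q)=W_V^\top Y^\top\,\mathrm{Softmax}_1(\beta YW_KQ^\top)\in\mathbb R^{d\times T}.$$

Our $W_V$ is the matrix $\widetilde W_V$ of Hu et al. Column $\tau$ of the output is

$$F=\sum_{t=1}^M p_tv_t,\qquad p_t=\frac{e^{s_t}}{1+\sum_r e^{s_r}},\qquad s_t=\beta\, y_t^\top W_Kq_\tau,\qquad v_t=W_V^\top y_t. \tag{2.1}$$

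**Assumption 2.1 (Norm Bounds).** The following hold with positive constants.

- (A1) $\|q_\tau\|\le1$ for all $\tau$.
- (A2) $\|y_t\|\le B_Y$ for all $t$.
- (A3) $\|W_K\|_{2,1}\le B_K^{2,1}$.
- (A4) $\|W_V\|_2\le B_V$ and $\|W_V\|_{2,1}\le B_V^{2,1}$.

Let $\mathcal F_{\rm hop}$ be the class of layers satisfying (A3) and (A4). Hu et al. also bound $\|W_K\|_2$, which we do not need.

**Generalization Error.** An example $z$ consists of $(Y,Q)$ and possibly a label. The examples $z_1,\dots,z_N$ are i.i.d. The measurable loss $\ell(\cdot,z)$ takes values in $[0,b]$ and is $L$-Lipschitz for $\|\cdot\|_{2,\infty}$, with $b,L>0$. We set

$$\varepsilon_{\rm gen}(f)=\Big|\,\mathbb E\,\ell(f(Y,Q),z)-\frac1N\sum_{i=1}^N\ell\big(f(Y^{(i)},Q^{(i)}),z_i\big)\Big|.$$

Hu et al. leave the loss implicit. We use the norm in which they state their final covering estimate. It allows both the average and the maximum, over the $T$ queries, of losses that are $L$-Lipschitz in the Euclidean norm.

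We quote one result, the usual consequence of symmetrization and McDiarmid's inequality.

**Fact 2.1 (Mohri et al., 2018, Theorem 3.3).** Let $\mathcal G$ be a class of $[0,b]$-valued functions and let $\delta\in(0,1)$. With probability at least $1-\delta$,

$$\sup_{g\in\mathcal G}\Big|\mathbb Eg-\frac1N\sum_i g(z_i)\Big|\le\frac2N\,\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_ig(z_i)+b\sqrt{\frac{\log(2/\delta)}{2N}}.$$

The cited theorem is the one-sided version, with $\log(1/\delta)$. Applying it to $g/b$ and $1-g/b$ gives the form above.

### 2.2 One Matrix Only

Define

$$\kappa=2\beta B_VB_Y,\qquad S=\kappa B_K^{2,1}+B_V^{2,1},\qquad W=\frac1S\,[\,\kappa W_K,\ W_V\,]\in\mathbb R^{a\times2d}.$$

Let $\Theta$ be the set of matrices $W$ allowed by (A3) and (A4), and write $f_W$ for the corresponding layer. The set $\Theta$ is convex and compact. The $(2,1)$-norm adds over columns, so $\|W\|_{2,1}\le1$ on $\Theta$.

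**Lemma 2.1 (Lipschitzness).** For $W,W'\in\Theta$ and inputs satisfying (A1) and (A2),

$$\|f_W(Y,Q)-f_{W'}(Y,Q)\|_{2,\infty}\le\sqrt2\,S\,\max_t\|(W-W')^\top y_t\|.$$

*Proof Sketch.* Differentiate (2.1) along the segment from $W'$ to $W$. Appendix C.1 has the computation. ∎

### 2.3 One Atom More

Let $X$ be a nonempty finite subset of the unit ball of $\mathbb R^a$. It will be the set of observed memory patterns, rescaled. It defines the seminorm

$$\|R\|_X=\max_{x\in X}\|R^\top x\|.$$

An *atom* is a matrix with a multiple of some $x\in X$ in one column and zeros elsewhere. We restrict the multiple to a grid:

$$\mathcal A=\Big\{c\,x\,e_j^\top:\ x\in X,\ j\in[2d],\ c\in\{0,\pm\tfrac1N,\pm\tfrac2N,\dots,\pm1\}\Big\}.$$

**Lemma 2.2 (Decrement).** If $R\in\mathbb R^{a\times2d}$ and $\|R\|_{2,1}\le1$, then some $A\in\mathcal A$ satisfies

$$\|R-A\|_{2,1}\le\|R\|_{2,1}-\frac12\|R\|_X^2+\frac1{2N}.$$

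*Proof Sketch.* Take $x$ attaining $\|R\|_X$. Some nonzero column $r$ has $\langle r,x\rangle^2\ge\|R\|_X^2\,\|r\|$. Subtract $\langle r,x\rangle x$ from that column. Appendix C.2 has the details. ∎

## 3 Theoretical Analysis

We first turn Lemma 2.2 into a complexity bound for arbitrary Lipschitz functions of $W$. We then apply that bound to the layer.

### 3.1 Rademacher Complexity

**Lemma 3.1.** Let $N\ge2$ and $\Lambda\ge\max\{2,\log|\mathcal A|\}$. If $\phi_1,\dots,\phi_N:\Theta\to\mathbb R$ are $1$-Lipschitz for $\|\cdot\|_X$, then

$$\mathbb E\sup_{W\in\Theta}\sum_{i=1}^N\sigma_i\phi_i(W)\le14\sqrt{N\Lambda\log_2N}.$$

*Proof Sketch.* Let $V_k$ be a sum of $k$ atoms closest to $W$ in the $(2,1)$-norm. Lemma 2.2 telescopes to $\sum_{k<2N}\|W-V_k\|_X^2\le4$. We keep one $V_k$ from each dyadic range of $k$ and add up the increments. Appendix C.3 has the details. ∎

### 3.2 Generalization Bound

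**Theorem 3.1 (Generalization Bound for $\mathtt{OutEffHop}$).** Suppose Assumption 2.1 holds, $N\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f_{\rm hop}\in\mathcal F_{\rm hop}$ satisfies

$$\varepsilon_{\rm gen}(f_{\rm hop})\le40\,LB_Y\big(2\beta B_VB_YB_K^{2,1}+B_V^{2,1}\big)\sqrt{\frac{\log_2N\cdot\log(5dMN^2)}{N}}+b\sqrt{\frac{\log(2/\delta)}{2N}}. \tag{3.1}$$

In particular,

$$\varepsilon_{\rm gen}(f_{\rm hop})\le\frac1{\sqrt N}\Big[\,90\,LB_Y\sqrt{\log_2N}\,\sqrt{(E_1+E_2)^3}+b\sqrt{\tfrac12\log(2/\delta)}\,\Big], \tag{3.2}$$

where

$$E_1=\big[4B_V^2B_Y^2(\beta B_K^{2,1})^2\log(dNM)\big]^{1/3},\qquad E_2=\big[(B_V^{2,1})^2\log(dNM)\big]^{1/3}.$$

For the one-sided error, $\log(1/\delta)$ may replace $\log(2/\delta)$.

*Proof Sketch.* Combine Lemma 2.1, Lemma 3.1 and Fact 2.1. Appendix C.4 tracks the constants. ∎

**Remark 3.1.** Inequality (3.2) is Theorem 3.4 of Hu et al. (2024) with its $\tilde{\mathcal O}$ written out. Their statement does not display the leading factor $B_Y$. That factor is present in the covering lemma they quote and is dropped when they apply it. Their statement must therefore be read with $B_Y=\mathcal O(1)$, or with $B_Y$ absorbed into the hidden constant. Appendix B.1 shows that it is false otherwise.

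**Remark 3.2.** For fixed norm bounds, applying Dudley's integral to their covering estimate gives the order $\log N\sqrt{\log(dNM)/N}$. The order in (3.1) is smaller by a factor $\sqrt{\log N}$.

## 4 Comparison with the Known Proof

The proof of Hu et al. consists of their Lemmas C.4–C.11 and the results these quote. Table 1 matches its steps with ours. The main saving is in the third row, where the known proof does its hard work by citation.

**Table 1: Ingredients of the two proofs.**

| Task | Known proof | This proof |
|---|---|---|
| Perturb the layer | Three Lipschitz lemmas | One derivative |
| Combine keys and values | Two covers, their product, and a Lagrange optimization | Concatenation |
| Approximate the weights | Zhang's covering theorem for each column, a Maurey net for the column norms, and a union of product covers with column-dependent accuracies | Lemma 2.2, telescoped |
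| Bound the supremum | Dudley's entropy integral, quoted | One dyadic sum, proved here |
| Pass to the population | Fact 2.1 | Fact 2.1 |

## 5 Conclusion and Discussion

The generalization bound for $\mathtt{OutEffHop}$ follows from a decrement inequality for the norm that constrains its weights. The architecture enters only through Lemma 2.1. The proof of that lemma is unchanged if the $1$ in (2.1) is replaced by any nonnegative constant. Hence Theorem 3.1 also holds for ordinary softmax attention.

**Limitation and Future Work.** The dyadic sum in Lemma 3.1 is still a chaining argument, although a short one. We treat a single layer, and we do not claim that the remaining logarithms are optimal.

---

# Supplementary Material

## A Related Works

**Generalization Bounds for Attention.** The closest work is Edelman et al. (2022), whose argument Hu et al. (2024) adapt to $\mathrm{Softmax}_1$. The idea of measuring a perturbation by its worst effect on a token comes from Edelman et al., and Lemma 2.1 is a form of their Lipschitz estimate. Trauger and Tewari (2024) remove the dependence on sequence length under different norm assumptions. Their $(2,1)$-norm estimate again invokes the lemma of Edelman et al. Later work studies rank constraints (Truong, 2024), offset complexities (Li et al., 2026) and Schatten norms (Sakai and Imaizumi, 2026), in each case through covering numbers.

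**Covering Linear Classes.** Zhang (2002) bounds worst-case covering numbers of scalar linear classes by online mistake bounds. Ledent et al. (2021) and Edelman et al. (2022) extend this to $(2,1)$-bounded matrices by adding a net over the column norms. The simpler Maurey argument of Bartlett et al. (2017) controls only the mean squared error over the inputs. The $\ell_\infty$ contraction inequality of Foster and Rakhlin (2019) loses the square root of the number of coordinates.

**Sources of the Technique.** Subtracting a well-correlated atom is the step of matching pursuit (Mallat and Zhang, 1993). Charging errors to a decreasing potential is familiar from the perceptron (Novikoff, 1962) and from weak regularity (Frieze and Kannan, 1999). Dyadic chaining is classical (Dudley, 1967). Gains from square-summable errors appear in Talagrand's ellipsoid theorem (Talagrand, 2014) and in van Handel (2018). Inequality (C.3) below is the offset form of Massart's (2000) finite-class lemma; see Liang et al. (2015). The Lipschitz extension formula is due to McShane (1934).

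Our contribution is to run the decrement argument in the $(2,1)$-norm, so that the column norms need no net and no accuracy budget. We have not seen this in earlier work.

## B Supplementary Backgrounds

Nothing in this appendix is used in the proof of Theorem 3.1.

### B.1 Why Is the Factor $B_Y$ Needed?

Take $M=T=d=\beta=1$ and $q_1=1$. Let $e_0,\dots,e_{2N}$ be the standard basis of $\mathbb R^{2N+1}$, and let $y_1=\sqrt N(e_0+e_I)$ with $I$ uniform on $[2N]$. Let the loss be the output clipped to $[0,1]$. Choose

$$B_Y=\sqrt{2N},\qquad B_K^{2,1}=1,\qquad B_V=B_V^{2,1}=N^{-1/2}.$$

Then $E_1^3=8\log N$ and $E_2^3=(\log N)/N$. Without its leading factor $B_Y$, the bound (3.2) would tend to zero.

Let $O$ be the set of indices seen in the sample, so that $|O|\le N$. The weights $W_V=N^{-1/2}e_0$ and $W_K=N^{-1/2}\sum_{i\in O}e_i$ are admissible. Their output is $e/(1+e)$ when $I\in O$ and $1/2$ otherwise. Hence every sample admits a layer with

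$$\varepsilon_{\rm gen}\ge\frac12\Big(\frac e{1+e}-\frac12\Big)>0.1.$$

### B.2 The Other Theorems of Hu et al.

This subsection uses their notation.

**Convergence.** Their Theorem 3.1 follows from the standard descent estimate for the concave-convex procedure (Yuille and Rangarajan, 2003). Let $g(x)=\beta^{-1}\log(1+\sum_\mu e^{\beta\langle\xi_\mu,x\rangle})$. The energy is $\mathcal H(x)=\frac12\|x\|^2-g(x)$ and the update is $\mathcal T=\nabla g$. Convexity of $g$ gives

$$\mathcal H(\mathcal Tx)\le\mathcal H(x)-\tfrac12\|x-\mathcal Tx\|^2=\mathcal H(x)-\tfrac12\|\nabla\mathcal H(x)\|^2.$$

Since $\mathcal H$ is bounded below, the gradients along an orbit tend to zero. Thus every limit point is stationary.

**Retrieval Error and Capacity.** Their Theorems 3.2 and 3.3 are derived from the estimate

$$\|\mathcal T(x)-\xi_\mu\|\le2m(M-1)\,e^{-\beta(\Delta_\mu-2mR+\delta)},\qquad\delta>0,$$

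for $x$ within distance $R$ of $\xi_\mu$. Here $m$ is the largest pattern norm, $R$ is half the least distance between patterns, and $\Delta_\mu=\min_{\nu\ne\mu}\langle\xi_\mu,\xi_\mu-\xi_\nu\rangle$ is the usual separation.

This estimate fails in general. Take $\xi_1=(1,0)$, $\xi_{2,3}=(-24/25,\pm7/25)$, $\beta=5$ and $x=\xi_1$. For $\mu=1$, the right side is below $4e^{-7}<0.004$. The first coordinate shows that the left side is at least $1/(1+e^5)>0.006$. We therefore do not attempt to shorten those two proofs.

## C Proofs of Main Text

### C.1 Lemma 2.1

*Proof.* The segment from $W'$ to $W$ lies in $\Theta$. Parametrize it linearly by $[0,1]$ and denote derivatives by dots, so that $\dot W=W-W'$. Fix an output column $F$ as in (2.1). Since $\dot p_t=p_t(\dot s_t-\sum_rp_r\dot s_r)$,

$$\dot F=\sum_tp_t\big(\dot v_t+\dot s_t\,(v_t-F)\big).$$

We have $\sum_tp_t\le1$ and $\|v_t\|\le B_VB_Y$, so $\|v_t-F\|\le2B_VB_Y$. Also $|\dot s_t|\le\beta\|\dot W_K^\top y_t\|$ by (A1). Therefore

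$$\|\dot F\|\le\max_t\big(\|\dot W_V^\top y_t\|+\kappa\|\dot W_K^\top y_t\|\big)\le\sqrt2\,S\max_t\|\dot W^\top y_t\|.$$

Integrating over $[0,1]$ proves the lemma. ∎

### C.2 Lemma 2.2

*Proof.* Put $\rho=\|R\|_X$. If $\rho=0$, take $A=0$. Otherwise choose $x\in X$ with $\|R^\top x\|=\rho$. Let $r_j$ be the columns of $R$, and let $c_j=\langle r_j,x\rangle$. Then

$$\sum_jc_j^2=\rho^2\ge\rho^2\sum_j\|r_j\|,$$

so some nonzero column has $c_j^2\ge\rho^2\|r_j\|$. Since $\|x\|\le1$,

$$\|r_j-c_jx\|^2\le\|r_j\|^2-c_j^2\le\|r_j\|\,\big(\|r_j\|-\rho^2\big).$$

In particular, both factors on the right are nonnegative. The AM–GM inequality gives

$$\|r_j-c_jx\|\le\|r_j\|-\rho^2/2.$$

As $|c_j|\le1$, some grid value $c$ has $|c-c_j|\le1/(2N)$. Take $A=c\,x\,e_j^\top$. ∎

### C.3 Lemma 3.1

*Proof.* Extend each $\phi_i$ to a $1$-Lipschitz function on all of $\mathbb R^{a\times2d}$ by

$$\phi_i(U)=\inf_{W\in\Theta}\big(\phi_i(W)+\|U-W\|_X\big),$$

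and write $\phi=(\phi_1,\dots,\phi_N)$. Let $\mathcal A_k$ be the set of sums of $k$ atoms. Then $|\mathcal A_k|\le e^{k\Lambda}$. Since $0$ is an atom, $\{0\}=\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$.

**Step 1: The squared errors have a bounded sum.** Fix $W\in\Theta$. Let $V_k$ minimize $\|W-V\|_{2,1}$ over $V\in\mathcal A_k$, and let $\mu_k\in[0,1]$ be the minimum. Lemma 2.2, applied to $W-V_k$, gives

$$\|W-V_k\|_X^2\le2(\mu_k-\mu_{k+1})+\frac1N.$$

Summing over $0\le k<2N$ gives $\sum_{k<2N}\|W-V_k\|_X^2\le4$.

Let $J=\lfloor\log_2N\rfloor$. For $n=0,\dots,J$, consider the $2^n$ indices with $2^n-1\le k<2^{n+1}-1$. These ranges are disjoint and lie below $2N$. Let $U_n$ be a matrix $V_k$ of least error $\|W-V_k\|_X$ in range $n$, and call that error $\rho_n$. Then

$$U_0=0,\qquad U_n\in\mathcal A_{2^{n+1}},\qquad\sum_{n=0}^J2^n\rho_n^2\le4. \tag{C.1}$$

Since $2^J>N/2$, we also have $\rho_J\le\sqrt{8/N}$.

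**Step 2: Add up the increments.** For $1\le n\le J$, put $\Delta_n=\phi(U_n)-\phi(U_{n-1})$. This vector lies in the difference set

$$D_n=\phi(\mathcal A_{2^{n+1}})-\phi(\mathcal A_{2^n}),$$

which does not depend on $W$ and satisfies $\log|D_n|\le3\cdot2^n\Lambda$. Each coordinate of $\Delta_n$ is at most $\rho_n+\rho_{n-1}$ in absolute value. So (C.1) gives

$$\sum_{n=1}^J2^n\|\Delta_n\|^2\le2N\sum_{n=1}^J2^n(\rho_n^2+\rho_{n-1}^2)\le24N. \tag{C.2}$$

For any finite $D\subset\mathbb R^N$ and $\eta>0$, Jensen's inequality and $\cosh u\le e^{u^2/2}$ give

$$\mathbb E\max_{v\in D}\Big(\langle\sigma,v\rangle-\frac\eta2\|v\|^2\Big)\le\frac1\eta\log\sum_{v\in D}\mathbb E\,e^{\eta\langle\sigma,v\rangle-\eta^2\|v\|^2/2}\le\frac{\log|D|}\eta. \tag{C.3}$$

Fix $\lambda>0$. Let $Z_n$ be the maximum in (C.3) for $D=D_n$ and $\eta=2^n\lambda$, so that $\mathbb EZ_n\le3\Lambda/\lambda$. By (C.2),

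$$\begin{aligned}\langle\sigma,\phi(W)\rangle&\le\langle\sigma,\phi(0)\rangle+\sum_{n=1}^J\langle\sigma,\Delta_n\rangle+N\rho_J\\&\le\langle\sigma,\phi(0)\rangle+\sum_{n=1}^JZ_n+12\lambda N+\sqrt{8N}.\end{aligned}$$

The last line does not depend on $W$, and its first term has mean zero. Take the supremum over $W$, take expectations, and set $\lambda=\sqrt{J\Lambda/(4N)}$. This yields

$$\mathbb E\sup_{W\in\Theta}\langle\sigma,\phi(W)\rangle\le12\sqrt{NJ\Lambda}+\sqrt{8N}\le14\sqrt{NJ\Lambda},$$

because $J\Lambda\ge2$. ∎

### C.4 Theorem 3.1

*Proof.* Condition on the sample and let $X=\{y_t^{(i)}/B_Y:\ i\in[N],\ t\in[M]\}$. Then

$$|\mathcal A|\le(2N+1)\cdot NM\cdot2d\le5dMN^2,$$

so we may take $\Lambda=\log(5dMN^2)>2$. By Lemma 2.1, the functions

$$\phi_i(W)=\frac{\ell\big(f_W(Y^{(i)},Q^{(i)}),z_i\big)}{\sqrt2\,LB_YS}$$

are $1$-Lipschitz for $\|\cdot\|_X$. Lemma 3.1 therefore gives, for every sample,

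$$\frac2N\,\mathbb E_\sigma\sup_{W\in\Theta}\sum_i\sigma_i\,\ell\big(f_W(Y^{(i)},Q^{(i)}),z_i\big)\le28\sqrt2\,LB_YS\sqrt{\frac{\Lambda\log_2N}N}.$$

Since $28\sqrt2<40$, Fact 2.1 gives (3.1). The suprema are measurable because the losses are continuous on the compact set $\Theta$.

Finally, $\Lambda\le5\log(dNM)$ for $N\ge2$, and

$$S\sqrt{\log(dNM)}=E_1^{3/2}+E_2^{3/2}\le(E_1+E_2)^{3/2}.$$

Since $40\sqrt5<90$, inequality (3.2) follows. ∎
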